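# A COUNTING PROOF FOR OPTIMAL DETERMINISTIC COMPRESSED SENSING ON RANDOM SUPPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of a theorem of Saber Tehrani, Dimakis and Caire. It states that progressive edge growth (PEG) yields zero-one matrices with $\Theta(k\log(n/k))$ rows for which basis pursuit succeeds on a uniformly random support of size $k$ with probability at least $1-1/n$. An averaging argument and a union bound take the place of channel coding and density evolution. We run PEG with the prescribed row degree as an upper bound. For $\sqrt{n\log n}\le k\le n/2$, its ties may be broken arbitrarily, and an explicit polynomial-time tie rule covers every $1\le k\le n/2$. The rule matters: with the customary least-degree, least-index rule, the statement is false for $k=o(\sqrt n/\log^{3/2}n)$.

## 1. INTRODUCTION

A vector $\mathbf x\in\mathbb R^n$ with at most $k$ non-zero entries is observed through

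$$\mathbf A\mathbf x=\mathbf y,$$

where $\mathbf A$ has $m$ rows. For suitable random matrices, $m=O(k\log(n/k))$ rows allow $\ell_1$ minimization, or basis pursuit, to recover $\mathbf x$ [2, 3]. Explicit matrices with the restricted isometry property need many more rows in general; see [4] for recent progress.

More is known when recovery is required only on most supports. For $k=\Theta(n)$, graphs of large girth give deterministic matrices with the optimal order of rows [5, 6]. In the same regime, and with random signs, greedily chosen Fourier rows attain the Gaussian threshold [7]. Saber Tehrani, Dimakis and Caire [1] stated the optimal order for every sparsity, using the PEG algorithm of Hu, Eleftheriou and Arnold [8].

Their proof maps the nullspace into the fundamental cone of a binary code [5]. It then applies the LP decoding theorem of Arora, Daskalakis and Steurer [9], which rests on local optimality and a density evolution recursion. Two further lemmas, deferred to a longer manuscript, estimate the resulting bound.

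We argue directly. If basis pursuit fails, some small tree has half of its leaves in the support, and a count shows that this is unlikely.

The trees go back to Wiberg [10]. Koetter and Vontobel [11] take a union bound over whole trees, which requires row degree $O(\sqrt{n/k})$ and so gives too many rows. Our simplification is to look only at the leaves, and never to specify those outside the support. The union bound then allows row degree $\Theta(n/k)$, and no recursion is needed.

The averaging step is the random tree argument of [9], in Vontobel's random walk form [12], with all weight on the leaves. It becomes short because a real null vector can be split by sign, a device also used by Liu and Xia [13]. The girth estimate is the usual one for PEG [8].

Girth cannot handle small $k$. A graph with column degree $d$ and no 4-cycle satisfies $nd(d-1)\le m(m-1)$, which forces $k=\Omega(\sqrt n)$ when $m=O(kd)$; see also [14]. Below this range the argument of [1] does not apply. There we control 4-cycles by the method of conditional expectations [15], which Porat and Rothschild [16] used to build group testing matrices.

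### 1.1. Our contribution

Logarithms are to base 2. Basis pursuit *recovers* $\mathbf x$ if $\mathbf x$ is its unique solution.

**Theorem 1** *Let $1\le k\le n/2$. Run PEG, as defined in Section 2.2, with the tie rule of Section 3 and the parameters (2): $m=\Theta(k\log(n/k))$ rows, column degree $d=\Theta(\log(n/k))$, and row degrees at most $D=\Theta(n/k)$. This construction is deterministic and takes time polynomial in $n$. If $S$ is a uniformly random set of $k$ columns, then with probability at least $1-1/n$ basis pursuit recovers every signal supported in $S$. When $k\ge\sqrt{n\log n}$, the recovery guarantee holds for every tie rule.*

This is [1, Theorem 1], with two details of the algorithm made precise. First, PEG does not guarantee equal row degrees, so we impose the row degree as a cap, with constant-factor slack. The analysis also covers exactly regular matrices of large girth, as assumed in [1] (see Section 2.4). Second, [1] names no tie rule. Ours departs from the *standard rule* (least degree, then least index) only when a 4-cycle is unavoidable. The next result, which is not used in proving Theorem 1, shows that some departure is necessary.

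**Theorem 2** *Any matrix produced by PEG with the standard rule and column degree $d<m$ has at most $dm^2$ distinct columns. Basis pursuit then recovers a signal with uniformly random support of size $k\ge1$ with probability at most $dm^2/n$. For $d=O(\log(n/k))$ and $m=O(k\log(n/k))$, this tends to zero when $k=o(\sqrt n/\log^{3/2}n)$.*

Our constants are large and not optimized. We do not treat the separate for-all statement [1, Theorem 2].

## 2. BACKGROUND AND PRELIMINARIES

We recall the nullspace condition and PEG, and then prove the two facts about trees that give recovery. Throughout, $p=k/n$, and probabilities refer to a uniformly random $k$-set $S$ unless stated otherwise.

### 2.1. Compressed sensing preliminaries

Basis pursuit minimizes $\|\mathbf x'\|_1$ subject to $\mathbf A\mathbf x'=\mathbf A\mathbf x$. We say that it *fails on $S$* if some $\mathbf x$ supported in $S$ is not recovered. In that case there is $\nu\ne0$ with $\mathbf A\nu=0$ and

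$$\|\mathbf x\|_1\ge\|\mathbf x+\nu\|_1\ge\|\mathbf x\|_1-\|\nu_S\|_1+\|\nu_{\overline S}\|_1 .$$

Therefore

$$\|\nu_S\|_1\ge\tfrac12\|\nu\|_1. \tag{1}$$

### 2.2. Graph preliminaries

We identify a zero-one matrix with its bipartite graph on rows and columns. The *girth* is the length of a shortest cycle. Every column will have degree $d$, and every row degree at most $D$.

**PEG:** Start with no edges and treat the columns $j=1,\dots,n$ in turn. Call a row *open* if it has degree less than $D$ and is not adjacent to $j$. In each of $d$ steps, join $j$ to an open row whose current distance from $j$ is largest, possibly infinite. A *tie rule* selects among the farthest open rows.

**Definition 1** *A skinny tree of depth $T\ge1$ is a rooted tree whose nodes are labelled by columns and whose branches are labelled by rows, as follows.*

- *The root has one downward branch for each of its $d$ rows.*
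- *Every other node of depth less than $T$ has one downward branch for each of its $d-1$ rows other than the row leading to its parent.*
- *The ends of a branch labelled $r$ carry two different columns adjacent to $r$.*

*The $L=d(d-1)^{T-1}$ nodes of depth $T$ are the leaves.*

Labels may repeat. However, two nodes with the same label give a non-backtracking walk of length at most $4T$ from that column to itself, and such a walk contains a cycle. So if the girth exceeds $4T$, all node labels are distinct.

### 2.3. Counting skinny trees

**Lemma 1** *Suppose that $4$ divides $d$, that $D\le2^{d-2}$, and that $p(D-1)\le2^{-16}$. The probability that the leaves of some skinny tree of depth $T$ carry at least $L/4$ distinct columns of $S$ is at most $n4^{-L}$.*

*Proof:* Order the branches below each node by row index, so that all trees have the same shape. The root has $n$ possible labels. Once its ancestors are labelled, any other node has at most $D-1$.

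The number of nodes other than the root and the leaves is $\sum_{t=1}^{T-1}d(d-1)^{t-1}<L/(d-2)$. These nodes can thus be labelled in at most $D^{L/(d-2)}\le2^L$ ways.

Now choose $L/4$ leaves, in at most $2^L$ ways, and give distinct labels to these leaves only. The chosen labels all lie in $S$ with probability at most $p^{L/4}$. The union bound gives

$$n\cdot2^L\cdot2^L\cdot\big(p(D-1)\big)^{L/4}\le n4^{-L}.\qquad\blacksquare$$

### 2.4. Connecting trees to the nullspace

**Lemma 2** *Let $d\ge2$ and $T\ge1$, and fix $S$. If basis pursuit fails on $S$, then some skinny tree of depth $T$ has at least $L/2$ leaves labelled in $S$.*

*Proof:* Take $\nu$ as in (1), with $\|\nu\|_1=1$. Since $\mathbf A\nu=0$, the positive and the negative entries of $\nu$ on a row $r$ have the same total absolute value $\mu_r$.

Grow a random skinny tree. Label the root $i$ with probability $|\nu_i|$. Along a branch $r$ below a node labelled $i$, choose a column $j$ of $r$ with $\nu_i\nu_j<0$, with probability $|\nu_j|/\mu_r$.

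Let $i_0,r_1,i_1,\dots,r_T,i_T$ be the labels on the path to a uniformly random leaf. The edge $(i_0,r_1)$ has law $\pi(i,r)=|\nu_i|/d$. Changing the column preserves this law, because

$$\sum_{i\text{ in }r:\ \nu_i\nu_j<0}\frac{|\nu_i|}{d}\cdot\frac{|\nu_j|}{\mu_r}=\frac{|\nu_j|}{d}.$$

Changing to a uniformly chosen other row of the same column also preserves it, because $\pi(i,r)$ does not depend on $r$.

Hence $i_T\in S$ with probability $\|\nu_S\|_1\ge1/2$. This is the expected fraction of leaves labelled in $S$, so some tree attains at least that fraction. $\blacksquare$

Define the number of *repeats* of a tree as the number of its leaves labelled in $S$, minus the number of distinct labels on those leaves. Under the hypotheses of Lemma 1, the two lemmas give:

> **(R)** Outside an event of probability at most $n4^{-L}$, failure on $S$ implies that some skinny tree of depth $T$ has more than $L/4$ repeats.

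In particular, for any such matrix of girth greater than $4T$, row-regular or not, the failure probability is at most $n4^{-L}$.

## 3. ACHIEVABILITY

It remains to choose the parameters and to rule out repeats.

*Proof of Theorem 1:* Put $K=2^{16}$ and $b=\lceil\log(n/k)\rceil$, and set

$$d=24b,\qquad D=\Big\lceil\frac{n}{Kk}\Big\rceil,\qquad m=3Kkd. \tag{2}$$

Then $D\le2^b\le2^{d-2}$ and $p(D-1)<1/K$, so (R) applies.

At every step, at most $nd/D\le Kkd$ rows have degree $D$, and fewer than $d$ rows are adjacent to the current column. So **at least $Kkd$ rows are always open**.

Let $T\ge1$ be the least depth with $L\ge3\log n$. Then

$$n2^{-L}\le n^{-2}\le\frac1{2n}. \tag{3}$$

**Lemma 3** *If $T\ge2$ or $k\ge\sqrt{n\log n}$, then under any tie rule the girth exceeds $4T$.*

*Proof:* Let $B=(d-1)(D-1)$. At most $N=d(1+B+\dots+B^{2T-1})$ rows lie within distance $4T-1$ of the current column. It suffices to show that $N\le2kd$. Then some open row lies farther away, and the new edge closes no cycle of length at most $4T$.

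If $T\ge2$, minimality of $T$ gives

$$3\log n>d(d-1)^{T-2}\ge dT/2=12bT,$$

so $2^{4bT}<n$. Since $B\le24b\,2^b/K\le4^b$, we get

$$N\le2d\cdot4^{b(2T-1)}<2dn4^{-b}\le2kd.$$

If $T=1$ and $k^2\ge n\log n$, then $B\le48n\log n/(Kk)\le k$, and $N=d(1+B)\le2kd$. $\blacksquare$

In the cases of Lemma 3 there are no repeats, so (R) and (3) prove the recovery guarantee for every tie rule.

In the remaining case $T=1$ and $L=d$, and we need the tie rule. At any stage of PEG, let $h(i,S)$ be the number of steps so far whose new edge closed a 4-cycle through column $i$ and a column of $S\setminus\{i\}$. Let $\deg i$ be the current degree of $i$, let $\deg S=\sum_{j\in S}\deg j$, and define

$$\Phi=\mathbb E_S\sum_{i=1}^nK^{h(i,S)}\,2^{-\deg i}\,(1+1/k)^{-\deg S}.$$

**Tie rule:** If the farthest open rows are at distance 3, take one that minimizes the new value of $\Phi$. Settle all remaining ties by the standard rule.

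**Lemma 4** *With this rule, the probability that some skinny tree of depth 1 has at least $d/4$ repeats is at most $n2^{-d}$.*

*Proof:* Initially $\Phi=n$. We claim that $\Phi$ never increases. This is clear for a step that closes no 4-cycle.

At any other step, all open rows are at distance 3 from the current column $j$, so all of them are eligible. It suffices to show that a uniformly random open row $r$ does not increase the term of any fixed pair $(i,S)$ on average.

- If $i=j$, then $h(i,S)$ can rise, by one, only if $r$ is among the at most $kd$ rows adjacent to $S$. This has probability at most $1/K$. So $K^{h(i,S)}$ at most doubles on average, while $2^{-\deg i}$ halves.
- If $i\ne j$ and $j\in S$, then $h(i,S)$ can rise, by one, only if $r$ is adjacent to $i$. This has probability at most $1/(Kk)$. So $K^{h(i,S)}$ grows on average by a factor of at most $1+1/k$, while $\deg S$ rises by one.
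- If $i\ne j$ and $j\notin S$, the term is unchanged.

This proves the claim. At the end $\deg i=d$ and $\deg S=kd$, so $\sum_i\mathbb E_SK^{h(i,S)}\le n(2e)^d$. Since $K^{d/4}=16^d$, Markov's inequality gives

$$\mathbb P\big(h(i,S)\ge d/4\text{ for some }i\big)\le n(2e/16)^d\le n2^{-d}.$$

Finally, a tree of depth 1 with root $i$ has at most $h(i,S)$ repeats. Indeed, suppose that $j\in S$ labels $t$ leaves. Order their rows by the step at which each became adjacent to both $i$ and $j$. The last $t-1$ of these steps closed 4-cycles through $i$ and $j$. Different leaves have different rows, so no step is counted twice. $\blacksquare$

By (R), Lemma 4 and (3), the failure probability for $T=1$ is at most $n4^{-L}+n2^{-L}\le1/n$.

For the running time, only the evaluation of $\Phi$ needs comment. Fix $i$. A step at a column $j\ne i$ contributes to $h(i,S)$ either zero or the indicator of $j\in S$. Each of the at most $d$ steps at $i$ contributes the indicator that $S$ meets a known set. We can therefore sum over $S$ by dynamic programming through the columns, recording how many have been selected and which of these sets have been met. There are at most $(k+1)2^d=n^{O(1)}$ states, and all values are rationals of polynomial length. Theorem 1 follows. $\blacksquare$

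## 4. FAILURE OF THE STANDARD TIE RULE

*Proof of Theorem 2:* Number the rows $0,\dots,m-1$ and give row $r$ the key $m\deg r+r$. The keys are distinct integers, and the standard rule takes the farthest open row of least key. The least key $\kappa$ starts at $0$ and never decreases. At the end the keys sum to $mnd+\binom m2$, so $\kappa\le nd$.

Call a column *exceptional* if one of its edges after the first closed no 4-cycle. Such an edge gives some pair of rows their first common column. The number $E$ of exceptional columns is therefore at most $\binom m2$.

While any other column is built, all open rows are equally far from it at each step. It thus takes the $d$ rows of least key, which raises $\kappa$ by at least $d$. The rise is exactly $d$ only if those keys were consecutive, in which case the rows form one of the $m$ cyclic intervals of length $d$.

Let $F$ count the columns that are neither exceptional nor intervals. Then $d(n-E)+F\le nd$, so $F\le dE$. The number of distinct columns is at most

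$$E+F+m\le(d+1)\binom m2+m\le dm^2 .$$

If $x_i\ne0$ and column $i$ equals another column $j$, then moving the value $x_i$ onto coordinate $j$ preserves $\mathbf A\mathbf x$ and does not increase the $\ell_1$ norm. So recovery requires every column of the support to occur only once in $\mathbf A$. A uniformly chosen member of a uniform support has this property with probability at most $dm^2/n$. For the stated parameters, this is $O(k^2\log^3n/n)$. $\blacksquare$
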